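# Limits to Dimension Reduction under Nested Weak Separability when Slopes Can Be Small

Claude

*Autonomous unpublished manuscript*

Pinkse (2001) uses weak separability to lower the dimension of a nonparametric regression problem, and remarks that nesting the restriction lowers it to two for any number $d$ of regressors. I determine how much of this reduction survives without a positive lower bound on slopes. The regression function has smoothness $r\ge1$ and is composed of nondecreasing aggregators, not necessarily smooth, along a known tree. Errors are Gaussian. The regressor density is bounded above and below on a cube, and is known unless $r$ is large.

Under uniform loss on an interior cube, the minimax rate is that of an unconstrained regression on $d_T$ variables, where $d_T$ accumulates along the branches of the tree. It equals one plus the depth for a binary tree and is never below $1+\log_2d$. The same exponent governs estimation at one point, even for a fixed function with strictly increasing aggregators. I also give a lower bound in terms of the smallest slope. For Lipschitz functions and a known density, this bound is exact in order if the tree has two levels or all aggregators have equally many arguments.

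## 1 Introduction

The object of interest is the regression function
$$a(x)=E(Y_1|X_1=x),\qquad x\in[-1,1]^d,\tag{1}$$
of an i.i.d. sample $\{(X_i,Y_i)\}$ of size $n$. If $a$ is only known to have $r$ derivatives, the best uniform rate is $(\log n/n)^{r/(2r+d)}$ (Stone, 1982). A restriction on $a$ can be judged by the number which replaces $d$ in this expression.

Pinkse (2001) studies *weak separability* (WS),
$$a(x)=m\big(x^0,g^1(x^1),\dots,g^D(x^D)\big).\tag{2}$$
The $x^j$ are disjoint subvectors of dimensions $d_j$, with $d_1,\dots,d_D\ge2$ and $d_0+D\ge2$. The function $m$ increases in each $g^j$, and each $g^j$ increases in its first argument. Smoothness is imposed on $a$ and not on its components, which is natural because an index is determined only up to a monotone transformation. Pinkse's estimators converge at a point as if there were $d_m=\max(d_0+D,d_1,\dots,d_D)$ regressors. He notes that a nested form of (2), which his estimators do not cover, brings the dimension down to two.

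To describe nesting, let $T$ be a rooted tree whose leaves are the $d$ regressors and in which each internal node $v$ has $k_v\ge2$ children. I identify a node with the set of regressors below it. A *group* is an internal node other than the root, and I assume there is at least one.

**Definition 1** *The function $a$ is $T$–WS if $a=g^{\rm root}$, where $g^j=x_j$ for a leaf $j$ and $g^v=m^v\big((g^c)_{c\text{ child of }v}\big)$ for an internal node $v$. Each aggregator $m^v$ is real–valued and nondecreasing in those arguments which correspond to groups.*

Model (2) corresponds to a tree with two levels. Let
$$p_v=\sum_{u\text{ strict ancestor of }v}(k_u-1),\qquad d_T=\max_{v\text{ internal}}\,(p_v+k_v).\tag{3}$$
I show that, under the sampling assumptions of section 3, $d_T$ is the exact dimension of the problem of estimating a smooth nondecreasing $T$–WS function away from the boundary.

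| Structure | Largest aggregator | $d_T$ |
|---|---|---|
| Model (2) | $d_m$ | $d_0+D+\max_{j\ge1}d_j-1$ |
| Balanced binary tree | $2$ | $1+\lceil\log_2d\rceil$ |
| Chain $m^1(x_1,m^2(x_2,\dots))$ | $2$ | $d$ |

No tree does better than the balanced binary one. Indeed, moving from the root always to the largest child shows that $d\le\prod k_u\le2^{d_T-1}$, with the product taken along that path.

The loss arises because an index may matter only when the indices combined with it lie in a narrow range. Each layer of nesting can then confine the informative observations further. This cannot happen at small scales if all slopes are bounded away from zero, and the proof of Pinkse's lemma 7 does use positive derivatives. I show that strict monotonicity cannot take their place, whatever the estimator. I also bound the loss from below in terms of the smallest slope.

The closest earlier work is Juditsky, Lepski and Tsybakov (2009). They consider a smooth function of one smooth index, find that uniform rates can be polynomially slower than mean square rates, and attain their lower bound for smoothness up to two. The idea of placing a perturbation of the inner function where the outer function is sensitive goes back to them. Here there are many indices and layers, any $r\ge1$ is allowed, and only the composition is smooth.

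For smooth components and mean square loss, the rate is set by the hardest single component (Horowitz and Mammen, 2007; Schmidt-Hieber, 2020; Kohler and Langer, 2021). Pananjady and Samworth (2022) treat unknown orderings on a lattice, also in mean square. Serdyukova (2026) gives pointwise lower bounds for linear indices, in which the unknown directions cost a logarithmic factor.

Section 2 describes the estimator and section 3 states the main results. Section 4 considers positive slopes and weaker monotonicity, and section 5 concludes. Proofs are in the appendix.

## 2 Estimation Method

I write $b[\mu]=\int b\,d\mu$ and identify a point with the unit mass at that point. For a node $u$, let $I^u=[-1,1]^u$. In $b(z,y)$, the argument $z\in I^u$ holds the regressors in $u$ and $y$ holds the others. A probability measure $\mu$ on $I^u$ is *$b$–equivalent* to $z$ if $\int b(w,y)\mu(dw)=b(z,y)$ for all $y$.

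### 2.1 $d_0=0$, $D=2$

Let $b,b'$ be WS and put $e=b-b'$. If $\mu_2$ is $b$–equivalent to $x^2$ and $\mu_1'$ is $b'$–equivalent to $x^1$, then
$$e(x^1,x^2)=e[x^1\otimes\mu_2]+e[\mu_1'\otimes x^2]-e[\mu_1'\otimes\mu_2].\tag{4}$$
This can be checked for $b$ and $b'$ separately. It has the form of the marginal integration identity for additive functions (Linton and Nielsen, 1995), although $e$ need be neither additive nor WS.

If the measures are spread over level sets, the terms on the right in (4) are easier to estimate than the one on the left. The difficulty is that the level sets are unknown. The last term can be estimated accurately enough for all candidate measures at once, but the other two are too noisy for that. I therefore use the last term to shorten the list of measures, and a fresh subsample for the other two.

### 2.2 General Case

Let $I_j^u=[-1+j/(2d),\,1-j/(2d)]^u$ for $j=0,\dots,d$, and let $J=[-1/2,1/2]^d$. Fix $B\ge1$ and an integer $\ell_u\in[1,|u|-1]$ for each group $u$. Put $\ell_u=0$ for leaves.

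**Definition 2** *A function $b$ is $(\ell,B)$–thick if the following holds for each group $u$, each $j\ge1$ and each $z\in I_j^u$. Some probability measure on $I_{j-1}^u$ is $b$–equivalent to $z$ and gives mass at most $Bs^{\ell_u}$ to every cube of side $s$, for all $s>0$.*

For a leaf, the unit mass at $z$ has this property. Lemma 2 derives thickness from monotonicity.

Choose a bandwidth $h$ with $1/h$ an integer and put $\delta=h^r$. Partition each $I^u$ into *cells*, which are cubes of side $h$. Let $N_u=\max(1,\lfloor h^{-\ell_u}/B\rfloor)$. Let $\mathcal S_j(u)$ be the convex set of probability measures on $I_j^u$ which give each cell mass at most $1/N_u$. These sets decrease in $j$, and the measure in definition 2 belongs to $\mathcal S_{j-1}(u)$.

Let $O(v)$ consist of the siblings of $v$ and the siblings of its ancestors. For internal $v$, let $\Pi(v)$ consist of $O(v)$ and the children of $v$. Then $\Pi(v)$ partitions the regressors into $p_v+k_v$ blocks, and $\Pi(v)=O(c)\cup\{c\}$ for each child $c$ of $v$.

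The estimator eliminates candidates, in the manner of the minimum distance method of Yatracos (1985). Take the class of $(\ell,B)$–thick $T$–WS functions which obey the smoothness bound in section 3. Start with a finite ordered list of its members which forms a $\delta$–net in the uniform norm. Split the sample evenly among the internal nodes and visit these in order of depth, the root having depth zero. At a node $v$ of depth $j$, proceed as follows.

1. Let $\tilde b$ be the first remaining candidate. For each $u\in O(v)$ and each $z$ in a $\delta$–grid of $I_j^u$, take a measure $\tilde\mu_{u,z}\in\mathcal S_{j-1}(u)$ which is $\tilde b$–equivalent to $z$.
2. Form all *test measures* $\bigotimes_c\mu_c\otimes\bigotimes_{u\in O(v)}\tilde\mu_{u,z_u}$. Here $c$ runs over the children of $v$, and $\mu_c$ belongs to the finite nonrandom set $\mathcal F(c)$ of lemma 4.
3. Compute the unconstrained piecewise polynomial estimator $\hat a_v$ of lemma 3 from the subsample of $v$. Discard every candidate $b$ with $|(b-\hat a_v)[\mu]|>C_1\delta$ for some test measure $\mu$, where $C_1$ is a large constant.

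The estimator $\hat a_T$ is the first candidate left at the end, or zero if none is left.

## 3 Main Results

**Assumption A** *$Y_i=a(X_i)+U_i$, where the $(X_i,U_i)$ are i.i.d. and $U_i$ is standard normal and independent of $X_i$. The vector $X_i$ has a bounded density $f$ on $[-1,1]^d$.*

**Assumption B** *The density $f$ is bounded away from zero. Either $f$ is known or $2r+d_T>d$.*

The lower bounds use assumption A only. For model (2), the inequality in assumption B follows from Pinkse's bandwidth condition (his assumption G), which forces $2r+d_m>d$.

Fix $r\ge1$ and $L>0$. Let $\|a\|_r$ be the Hölder norm. It bounds the derivatives of order less than $r$, and the Hölder constants of exponent $r+1-\lceil r\rceil$ of the highest of them.

Let $\mathcal A(\lambda)$ be the set of $T$–WS functions with $\|a\|_r\le L$ and $a(x+te_j)-a(x)\ge\lambda t$ for all regressors $j$ and all admissible $x$ and $t\ge0$. Thus $\mathcal A(0)$ consists of the nondecreasing ones. Define
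$$R_n(\mathcal A)=\inf_{\hat a}\sup_{a\in\mathcal A}E\sup_{x\in J}|\hat a(x)-a(x)|.$$
Constants may depend on $T,r,L$ and the bounds on $f$, and $n$ is taken sufficiently large.

**Theorem 1** *Under assumptions A and B,*
$$R_n\big(\mathcal A(0)\big)\asymp(\log n/n)^{r/(2r+d_T)}.$$
*At any one point $x_0\in J$, the minimax absolute error over $\mathcal A(0)$ is at least a constant times $n^{-r/(2r+d_T)}$.*

The pointwise rate is hence determined up to a logarithmic factor. In model (2) with $D=1$ one has $d_T=d$, so WS then gives no improvement in the worst case.

A minimax bound lets the unfavorable function change with $n$, whereas a limit theorem such as Pinkse's holds it fixed. Fixing the function does not improve the exponent.

**Theorem 2** *Let assumption A hold.*

*(i) Let $x_0\in J$, let $\hat a_n$ be any sequence of estimators, and let $c_n\downarrow0$. There is one function $a\in\mathcal A(0)$, whose aggregators are continuous and strictly increasing in every argument, such that*
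$$\limsup_{n\to\infty}P\Big(|\hat a_n(x_0)-a(x_0)|\ge c_nn^{-r/(2r+d_T)}\Big)\ge\tfrac14 .$$

*(ii) Let assumption B also hold. There is an estimator for which*
$$\sup_J|\hat a-a|=O_p\Big(\big((\log n)^{d+1}/n\big)^{r/(2r+d_T)}\Big)$$
*for every $T$–WS function with $\|a\|_r\le L$ which is strictly increasing in at least one regressor of each group.*

For example, Pinkse's largest simulation design has three groups of three regressors, so that $d_m=3$ and $d_T=5$. With a kernel of order eight, his theorem gives the rate $n^{-8/19}$ from ten derivatives. By part (i), no estimator improves on the slower rate $n^{-11/27}$ at every function with strictly increasing aggregators, even when $r=11$. Some condition beyond strict monotonicity, such as positive derivatives, is therefore indispensable to his result.

## 4 Further Issues

### 4.1 Positive Slopes

I now let the smallest slope $\lambda$ be positive and depend on $n$. Put $\alpha_v=2p_v/(p_v+2r-2)$ for groups and $\alpha_v=0$ for the root. With the conventions $0^0=1$ and $1/0=\infty$, let
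$$\rho_n(\lambda)=\max_{v\text{ internal}}\min\left\{\Big(\frac{\log n}{n}\Big)^{\frac r{2r+p_v+k_v}},\ \Big(\frac{\log n}{n\lambda^{\alpha_v}}\Big)^{\frac r{2r+k_v}}\right\}.\tag{5}$$

**Theorem 3** *Under assumption A there are $c,\lambda_0>0$ such that $R_n(\mathcal A(\lambda))\ge c\rho_n(\lambda)$ for all $0\le\lambda\le\lambda_0$. If assumption B also holds, then $R_n(\mathcal A(\lambda))\asymp\rho_n(\lambda)$, uniformly over such $\lambda$, in each of the following cases.*

*(i) $\lambda\le(\log n/n)^{(r-1+p_v/2)/(2r+d_T)}$ for some group $v$ which attains the maximum in (3).*

*(ii) $r=1$, $f$ is known, and either $T$ has two levels or all $k_v$ are equal.*

For a binary tree and any $r\ge1$, the two–dimensional rate is thus lost as soon as $\lambda\to0$. For Lipschitz functions on a binary tree of depth $\Delta$, with $f$ known, the whole transition is
$$R_n\big(\mathcal A(\lambda)\big)\asymp\min\left\{\Big(\frac{\log n}{n}\Big)^{1/(3+\Delta)},\ \Big(\frac{\log n}{n\lambda^2}\Big)^{1/4}\right\}.$$

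### 4.2 Monotonicity in One Regressor per Group

Pinkse's definition restricts only the first argument of each index. By theorem 2(ii), strict monotonicity in that argument suffices for dimension $d_T$ at each fixed function. The worst case under weak monotonicity can be much less favorable.

**Theorem 4** *Let $T$ be the tree of model (2). Let $\mathcal A_1$ consist of the $T$–WS functions with $\|a\|_r\le L$ which are nondecreasing in the first regressor of each group. Under assumptions A and B,*
$$R_n(\mathcal A_1)\asymp(\log n/n)^{r/(2r+d-D+1)}.$$

Since $D\le d/2$, more than half of the dimensions remain, however the regressors are grouped.

## 5 Conclusions

When slopes can be small, the dimension of a nested weakly separable problem accumulates along the branches of the tree. For nondecreasing functions, the best nesting reduces it from $d$ to $1+\lceil\log_2d\rceil$.

The estimator $\hat a_T$ shows that this rate is attainable, but it is not computationally practical. I have not settled whether the logarithm is needed at a single point, whether (5) is exact outside the two cases in theorem 3, or what happens if $f$ is unknown and $2r+d_T\le d$.

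## 6 References Cited

Horowitz, J.L. and E. Mammen (2007), "Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions," Annals of Statistics 35, 2589–2619.

Juditsky, A.B., O.V. Lepski and A.B. Tsybakov (2009), "Nonparametric estimation of composite functions," Annals of Statistics 37, 1360–1404.

Kohler, M. and S. Langer (2021), "On the rate of convergence of fully connected deep neural network regression estimates," Annals of Statistics 49, 2231–2249.

Linton, O.B. and J.P. Nielsen (1995), "A kernel method of estimating structured nonparametric regression based on marginal integration," Biometrika 82, 93–100.

Pananjady, A. and R.J. Samworth (2022), "Isotonic regression with unknown permutations: statistics, computation and adaptation," Annals of Statistics 50, 324–350.

Pinkse, J. (2001), "Nonparametric regression estimation using weak separability," working paper, November version.

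Schmidt-Hieber, J. (2020), "Nonparametric regression using deep neural networks with ReLU activation function," Annals of Statistics 48, 1875–1897.

Serdyukova, N. (2026), "Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation," arXiv:2610.19208.

Stone, C.J. (1982), "Optimal global rates of convergence for nonparametric regression," Annals of Statistics 10, 1040–1053.

Tsybakov, A.B. (2009), "Introduction to nonparametric estimation," Springer (New York).

Yatracos, Y.G. (1985), "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," Annals of Statistics 13, 768–774.

## A Proofs

The constant $C$ may change from line to line. It does not depend on $n,h,B$ or $\lambda$. All bandwidths satisfy $\log(1/h)\le C\log n$. I write $\eta=1/(2d)$, and $\mathbf 1$ for a vector of ones.

### A.1 Level Sets

For a group $u$, let $\bar g^u(z)$ be the average of $a(z,y)$ over $y$ under the uniform distribution. The first lemma is the observation behind Pinkse's comparison functions.

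**Lemma 1** *If $a$ is continuous and $T$–WS, then $\bar g^u(z)\le\bar g^u(z')$ implies $a(z,\cdot)\le a(z',\cdot)$. In particular, points with equal $\bar g^u$ are $a$–equivalent.*

**Proof:** For each $y$, $a(z,y)$ is a nondecreasing function of $g^u(z)$. The continuous function $a(z',\cdot)-a(z,\cdot)$ therefore does not change sign. □

**Lemma 2** *Let $a$ be continuous and $T$–WS. Then $a$ is $(\ell,B)$–thick in each of the following cases.*

*(a) $a$ is nondecreasing, $\ell_u=|u|-1$, and $B$ is a constant depending only on $d$.*

*(b) $a$ is strictly increasing in one regressor of each group, $\ell_u=|u|-1$, and $B$ depends on $a$.*

*(c) $a$ is nondecreasing in one regressor of each group, $\ell_u=1$, and $B$ depends only on $d$.*

**Proof:** Let $z\in I_j^u$ with $j\ge1$. In (b) and (c), let $e_1$ be the monotone direction and $e_2$ another coordinate direction in $u$. Consider the following curves in $I_{j-1}^u$, indexed by $\xi$.

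- In case (a): $z+\xi+t\mathbf 1$ for $|t|\le\eta/2$, where $\xi\perp\mathbf 1$ and $|\xi|_\infty\le\eta/4$.
- In case (b): $z+\xi+te_1$ for $|t|\le\eta/2$, where $\xi\perp e_1$ and $|\xi|_\infty\le\eta_a$.
- In case (c): $z+\xi(e_1\cos t+e_2\sin t)$ for $0\le t\le\pi$, where $0\le\xi\le\eta$.

On each curve, $\bar g^u\le\bar g^u(z)$ at one end and $\bar g^u\ge\bar g^u(z)$ at the other. In (a) and (c) this is monotonicity. In (b), $|\bar g^u(z\pm\eta e_1/2)-\bar g^u(z)|$ is bounded away from zero on the compact set $I_1^u$, so uniform continuity supplies a suitable $\eta_a\in(0,\eta]$.

Let $P(\xi)$ be the first point of the curve at which $\bar g^u=\bar g^u(z)$. The first hitting time is lower semicontinuous in $\xi$, so $P$ is measurable. By lemma 1, the law of $P(\xi)$ for uniform $\xi$ is $a$–equivalent to $z$. The index $\xi$ has dimension $\ell_u$ and is a Lipschitz function of $P(\xi)$. A cube of side $s$ therefore has mass at most $Bs^{\ell_u}$. □

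### A.2 The Unconstrained Estimator and the Test Measures

Let $f$ be bounded away from zero, and let $W$ be nonrandom with $\int|W|\le C$ and $|W|\le CM$. The $k$–th absolute moment of $W(X_1)Y_1/f(X_1)$ is at most $k!\,C^kM^{k-1}$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
$$\Big|\frac1n\sum_{i=1}^n\frac{W(X_i)Y_i}{f(X_i)}-\int Wa\Big|\le C\Big(\sqrt{Mt/n}+Mt/n\Big).\tag{6}$$

**Lemma 3** *Let assumption A hold, with $f$ bounded away from zero and $\|a\|_r\le L$. Suppose that $f$ is known or that $nh^d$ exceeds a fixed positive power of $n$. Then there are an estimator $\hat a$ and an event $\mathcal E$ with $P(\mathcal E^c)\le C/n$ such that*
$$P\Big(\mathcal E,\ |(\hat a-a)[\mu]|>C\big(\delta+\sqrt{Mt/n}+Mt/n\big)\Big)\le2e^{-t}$$
*for all $t>0$ and every nonrandom probability measure $\mu$ which gives each cell mass at most $Mh^d$.*

**Proof:** For a cell $Q$, let $\phi_Q$ be a basis of the polynomials of degree less than $r$, orthonormal under the uniform distribution on $Q$. Then $|\phi_Q|\le C$, and $a$ is within $C\delta$ of such a polynomial on $Q$.

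If $f$ is known, put
$$\hat a(x)=\phi_Q(x)^T(nh^d)^{-1}\sum_{X_i\in Q}\phi_Q(X_i)Y_i/f(X_i),\qquad x\in Q.$$
Its mean is the projection of $a$, which is within $C\delta$ of $a$. Apply (6) with $W=h^{-d}\phi_Q^T\int_Q\phi_Q\,d\mu$ on $Q$.

Otherwise, use least squares on $\phi_Q$ in each cell. Let $\mathcal E$ be the event that every cell has at most $Cnh^d$ observations and a Gram matrix with least eigenvalue at least $nh^d/C$. Bernstein's inequality for the matrix entries gives $P(\mathcal E^c)\le C/n$.

On $\mathcal E$ the least squares weights reproduce polynomials and are bounded by $C/(nh^d)$. Given the regressors, $\hat a[\mu]$ is thus normal. Its bias is at most $C\delta$ and its variance is at most $C\sum_Q\mu(Q)^2/(nh^d)\le CM/n$. □

For a group $c$, let $K_c$ be the largest $k_u$ over the groups $u\subseteq c$, and put $q_c=\min(\ell_c,K_c)$. For a leaf, put $q_c=0$.

**Lemma 4** *For each node $c$ other than the root there is a set $\mathcal F(c)\subset\mathcal S_0(c)$, with $\log|\mathcal F(c)|\le Ch^{-q_c}\log n$, which has the following property. Let $b,b'$ be $T$–WS with norms at most $L$, and let $\mu\in\mathcal S_0(c)$. Then some mixture $\bar\mu$ of members of $\mathcal F(c)$ satisfies, for all $y$,*
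$$\Big|\int b(z,y)(\mu-\bar\mu)(dz)\Big|+\Big|\int b'(z,y)(\mu-\bar\mu)(dz)\Big|\le C\delta .$$

**Proof:** I give one construction with exponent $\ell_c$ and, for groups, another with exponent $K_c$.

*Exponent $\ell_c$.* The cell masses of $\mu$ lie in $[0,1/N_c]$ and sum to one. The extreme points of this polytope are the uniform distributions on $N_c$ cells. Choose one at random so that the mean is the given vector of masses. In each chosen cell, draw a point from the conditional law of $\mu$. This represents $\mu$ as a mixture of uniform distributions on $N_c$ points in distinct cells.

Now move each point to a fixed $\delta$–grid in its cell. This changes $b$ and $b'$ by at most $C\delta$. There are at most $(C/\delta)^{dN_c}$ resulting measures, and $N_c\le h^{-\ell_c}$.

*Exponent $K_c$.* Let $\Gamma=h\mathbb Z\cap[-1,1]$. For $s\in[-1,1]$, let $\iota_s\in\mathbb R^\Gamma$ hold the weights of Lagrange interpolation at $s$ from the $\lceil r\rceil$ nearest points of $\Gamma$. Then $|\iota_s|_1\le C$, and the interpolation error for a function $\varphi$ is at most $C\|\varphi\|_r\delta$.

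Fix $b$ and form the functions $\bar g^u$ from it. For a group $u\subseteq c$, let $\sigma_u:[-1,1]\to I^u$ be the affine path from a minimizer of $\bar g^u$ to a maximizer. By lemma 1 and continuity, each point of $I^u$ is $b$–equivalent to a point on this path. For a leaf, let $\sigma_u$ be the identity.

Let $u$ have children $u_1,\dots,u_k$, and let $\gamma\in\Gamma^k$. The point $(\sigma_{u_i}(\gamma_i))_i$ is $b$–equivalent to some $\sigma_u(s)$. Round $s$ to a $\delta$–grid and call the result $S_u(\gamma)$. The array of all $S_u(\gamma)$ for $u\subseteq c$ is the *code* of $b$. There are at most $\exp(Ch^{-K_c}\log n)$ codes.

Define $\tau_z^u\in\mathbb R^\Gamma$ by $\tau_z^u=\iota_z$ for leaves and, recursively,
$$\tau_z^u=\sum_{\gamma\in\Gamma^k}\Big(\prod_{i=1}^k\tau^{u_i}_{z^{u_i}}(\gamma_i)\Big)\,\iota_{S_u(\gamma)}.$$
These vectors depend on $b$ only through its code. By induction, $|\tau_z^u|_1\le C$ and
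$$\Big|b(z,y)-\sum_{s\in\Gamma}\tau_z^u(s)\,b\big(\sigma_u(s),y\big)\Big|\le C\delta\quad\text{for all }z,y.\tag{7}$$
For the induction step, first apply (7) to the children one at a time. Next replace $(\sigma_{u_i}(\gamma_i))_i$ by $\sigma_u(S_u(\gamma))$, at a cost of $C\delta$. Finally interpolate $s\mapsto b(\sigma_u(s),y)$, whose Hölder norm is at most $C$.

Each pair of codes defines a map $\mu\mapsto(\int\tau_z^c\,d\mu,\int\tau_z'^c\,d\mu)$ from $\mathcal S_0(c)$ into an $\ell_1$–ball of radius $C$ in $\mathbb R^{2|\Gamma|}$. Choose at most $(C/\delta)^{2|\Gamma|}$ members of $\mathcal S_0(c)$ whose images form a $\delta$–net of the range. Let $\mathcal F(c)$ be the union of these sets over all pairs of codes. It has the stated size. The approximation property follows from (7) and $|b|,|b'|\le L$. □

### A.3 Upper Bound

The next lemma extends (4) to trees.

**Lemma 5** *Let $b,b'$ be $(\ell,B)$–thick and put $e=b-b'$. Suppose that $|e[\bigotimes_{u\in\Pi(v)}\mu_u]|\le\epsilon$ for all internal $v$ and all $\mu_u\in\mathcal S_{d-1}(u)$. Then $\sup_J|e|\le(2d-1)\epsilon$.*

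**Proof:** I show by induction from the leaves that
$$|e[z\otimes\nu]|\le(2|v|-1)\epsilon\tag{8}$$
for every node $v$, every $z\in I_d^v$ and every $\nu=\bigotimes_{u\in O(v)}\nu_u$ with $\nu_u\in\mathcal S_{d-1}(u)$. For the root, (8) is the assertion. For a leaf, it is the hypothesis at the parent, because $N_v=1$.

Let $v$ have children $c_1,\dots,c_k$. Choose $\mu_i,\mu_i'\in\mathcal S_{d-1}(c_i)$ which are respectively $b$–equivalent and $b'$–equivalent to $z^{c_i}$. Put
$$\pi_i=\mu_1'\otimes\dots\otimes\mu_i'\otimes\mu_{i+1}\otimes\dots\otimes\mu_k\otimes\nu .$$
Let $\pi_i^\circ$ be $\pi_i$ with $z^{c_i}$ in place of $\mu_i'$. Then $b[\pi_i^\circ]=b[\pi_{i-1}]$ and $b'[\pi_i^\circ]=b'[\pi_i]$. By telescoping,
$$e[z\otimes\nu]=b[\pi_0]-b'[\pi_k]=\sum_{i=1}^ke[\pi_i^\circ]-\sum_{i=1}^{k-1}e[\pi_i].$$
Bound the first sum by (8) for the children, and the second by the hypothesis at $v$. The total is $\sum_i(2|c_i|-1)\epsilon+(k-1)\epsilon=(2|v|-1)\epsilon$. □

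**Lemma 6** *Let assumption A hold, with $f$ bounded away from zero. Let $1\le B\le\log n$, and let $d_*$ be a fixed number such that*
$$\sum_{u\in\Pi(v)}(|u|-\ell_u)+q_c\le d_*\quad\text{for every internal $v$ and each child $c$ of $v$.}\tag{9}$$
*Suppose that $f$ is known or $2r+d_*>d$. Let $h$ be the smallest reciprocal of an integer with $nh^{2r+d_*}\ge B^d\log n$. Then $E\sup_J|\hat a_T-a|\le C\delta$ for all $(\ell,B)$–thick $T$–WS functions with $\|a\|_r\le L$.*

**Proof:** *A good candidate survives.* Given the earlier subsamples, the test measures at $v$ are nonrandom. The logarithm of their number is at most $Ch^{-q}\log n$, where $q=\max_cq_c$ over the children of $v$. Since $1/N_u\le2Bh^{\ell_u}$, lemma 3 applies to each of them with
$$M=(2B)^dh^{-\sum_{u\in\Pi(v)}(|u|-\ell_u)}.$$
Take $t$ to be a large multiple of $h^{-q}\log n$. By (9), $Mt/n\le C\delta^2$. A union bound shows that, with probability at least $1-C/n$, one has $|(\hat a_v-a)[\mu]|\le C\delta$ for all test measures at all nodes.

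I work on this event. If $C_1$ is large, a candidate within $\delta$ of $a$ is never discarded.

*All survivors are close.* Let $v$ have depth $j$. I claim that any $b,b'$ remaining after the visit to $v$ satisfy
$$\Big|(b-b')\Big[\bigotimes_{u\in\Pi(v)}\mu_u\Big]\Big|\le C\delta\quad\text{for all }\mu_u\in\mathcal S_j(u).\tag{10}$$
For mixtures of test measures the bound holds with $2C_1\delta$. At the root, (10) follows by applying lemma 4 to each factor.

Now let $j\ge1$ and suppose that (10) holds at the parent of $v$. For $u\in O(v)$, draw a point from $\mu_u$, round it to a grid point $z$, and draw from $\tilde\mu_{u,z}$. The resulting law $\tilde\nu_u$ lies in $\mathcal S_{j-1}(u)$ by convexity. Put $\nu=\bigotimes_{O(v)}\mu_u$ and $\tilde\nu=\bigotimes_{O(v)}\tilde\nu_u$. Changing one factor at a time gives
$$|\tilde b[w\otimes(\nu-\tilde\nu)]|\le C\delta\quad\text{for all }w\in I^v.$$

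This property transfers from $\tilde b$ to $b$. Given $w\in I_j^v$, choose $\mu\in\mathcal S_{j-1}(v)$ which is $b$–equivalent to $w$. Both $b$ and $\tilde b$ survived the visit to the parent, where (10) covers $\mu\otimes\nu$ and $\mu\otimes\tilde\nu$. Hence
$$b[w\otimes(\nu-\tilde\nu)]=b[\mu\otimes(\nu-\tilde\nu)]=\tilde b[\mu\otimes(\nu-\tilde\nu)]+O(\delta)=O(\delta).$$
The same holds for $b'$.

One may therefore replace $\nu$ by $\tilde\nu$ in (10) at a cost of $C\delta$. By lemma 4, one may then replace each $\mu_c$ by $\bar\mu_c$ at a similar cost. The resulting measure is a mixture of test measures, which proves (10).

Internal nodes have depth less than $d$, so (10) implies the hypothesis of lemma 5 with $\epsilon=C\delta$. All final survivors are thus within $C\delta$ of $a$ on $J$. The exceptional event contributes at most $C/n\le C\delta$ to the risk. □

### A.4 Lower Bound

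The Kullback–Leibler divergence between the sample distributions under $a$ and $a'$ is $\frac n2E(a-a')^2(X_1)$. I use two standard facts (Tsybakov, 2009, theorems 2.2 and 2.5).

- If this divergence is at most $2/9$ and $|a(x_0)-a'(x_0)|\ge2s$, then any estimator errs at $x_0$ by at least $s$, with probability at least $1/3$, under $a$ or under $a'$.
- Suppose a base function and $M\ge2$ alternatives are pairwise $2s$ apart, and each alternative has divergence at most $(\log M)/16$ from the base. Then the minimax risk is at least a constant times $s$.

Fix an internal node $v$ and a point $x_0\in J$, and write $p=p_v$ and $k=k_v$. List the blocks of $\Pi(v)$ as $u_1,\dots,u_{p+k}$, starting with $O(v)$ in order of depth. Put
$$y_i=\sum_{j\in u_i}(x_j-x_{0j}),\qquad y'=(y_{p+1},\dots,y_{p+k}).$$
Under assumption A, the vector $y$ has bounded support and a bounded density. Consider functions
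$$a=G_1,\qquad G_i=m_i(y_i,G_{i+1})\ \ (i\le p),\qquad G_{p+1}=g(y'),\tag{11}$$
with all components nondecreasing. They are $T$–WS. Indeed, the aggregators inside the blocks are sums, the aggregator at $v$ is $g$, and those above $v$ are compositions of consecutive $m_i$.

**Lemma 7** *Under assumption A, $R_n(\mathcal A(\lambda))\ge c\rho_n(\lambda)$ for $0\le\lambda\le\lambda_0$. The same bound, with $\log n$ replaced by one, holds for the minimax absolute error at $x_0$.*

**Proof:** Take smooth functions $\beta\ge0$ on $\mathbb R$ and $\psi\ge0$ on $\mathbb R^k$, supported in $[-1/2,1/2]$ and $[-1,1]^k$ respectively. Let both be positive at zero, with first partial derivatives bounded by $1/2$. For $h\le H\le1$ and $\epsilon=H^{1/2}$, define
$$\begin{aligned}G_{p+1}&=\mathbf 1^Ty'+h^rH^{1-r}\psi\big((y'-\theta)/h\big),\\ G_i&=y_i+\epsilon G_{i+1}+H\beta(y_i/H)\tanh(G_{i+1}/H),\qquad i\le p,\\ a_\theta&=\kappa H^{r-1}G_1 .\end{aligned}\tag{12}$$
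Let $a_*$ be the same function without the term in $\psi$.

*Smoothness.* Put $\xi=y/H$ and $\tau=h/H\le1$. Then
$$a_\theta=\kappa H^rF\Big(\xi_1,\dots,\xi_p,\ \mathbf 1^T\xi'+\tau^r\psi\big((\xi'-\theta/H)/\tau\big)\Big),$$
where each derivative of $F$ of positive order is bounded uniformly in $\epsilon\in[0,1]$. The term in $\psi$ has bounded $r$–Hölder norm as a function of $\xi'$. The chain rule and $|G_1|\le C$ give $\|a_\theta\|_r,\|a_*\|_r\le C\kappa$. Fix $\kappa\le1$ with $C\kappa\le L$, and put $\lambda_0=\kappa/2$.

*Slopes.* For $i\le p$,
$$\partial G_i/\partial y_i\ge1/2,\qquad\epsilon\le\partial G_i/\partial G_{i+1}\le\epsilon+\beta(y_i/H).\tag{13}$$
The partial derivatives of $G_{p+1}$ are also at least $1/2$. All slopes of $a_\theta$ and $a_*$ are hence at least $\lambda_0H^{r-1+p/2}$. These functions belong to $\mathcal A(\lambda)$ if I take $H=1$ for $p=0$, and otherwise
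$$H=\max\big\{h,\ (\lambda/\lambda_0)^{1/(r-1+p/2)}\big\}.$$

*Divergence.* By (13),
$$|a_\theta-a_*|\le\kappa h^r\psi\big((y'-\theta)/h\big)\prod_{i\le p}\big(\epsilon+\beta(y_i/H)\big).$$
The square of each factor in the product integrates to at most $CH$ over the range of $y_i$. The divergence is therefore at most
$$Cnh^{2r+k}H^p\le Cnh^{2r+k}\max(h^p,\lambda^{\alpha_v}).\tag{14}$$

*Separation.* Let $\mathbf 1^T\theta=0$, and consider a point with $y_1=\dots=y_p=0$ and $y'=\theta$. There $a_*=0$. For $a_\theta$, one has $G_{p+1}=h^rH^{1-r}\psi(0)$ and $G_i\ge\min(G_{i+1},H)/C$. Since $h^rH^{1-r}\le H$, it follows that $a_\theta\ge h^r/C$ at this point.

For the uniform bound, take $x_0=0$ and $\theta=3ih(1,-1,0,\dots,0)$ for $0\le i<M=\lfloor1/(6h)\rfloor$. The perturbations have disjoint supports, and the separating points can be taken in $J$. Let $h^r$ be a small multiple of the term for $v$ in (5). Then $\log M\ge(\log n)/C$, and (14) is at most $(\log M)/16$. The second fact gives the bound for $v$, and it remains to maximize over $v$.

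For the pointwise bound, take $\theta=0$, replace $\log n$ by one in the choice of $h$, and use the first fact. □

### A.5 Proof of Theorem 1

The lower bounds are lemma 7 with $\lambda=0$. The upper bound follows from lemmas 2(a) and 6 once (9) is verified with $d_*=d_T$. The sum in (9) equals $p_v+k_v$. There are three cases for the child $c$.

- If $c$ is a leaf, then $q_c=0$ and (9) is immediate.
- If $c$ is a group whose children are all leaves, then $q_c\le k_c-1$. Since $p_c=p_v+k_v-1$, the left side of (9) is at most $p_c+k_c\le d_T$.
- Otherwise $c$ has a child $c'$ which is a group, and $p_v+k_v+k_c=p_{c'}+2\le d_T$. Each group $u$ strictly below $c$ has $p_u\ge p_v+k_v$, so $p_v+k_v+k_u\le d_T$. Together these give $p_v+k_v+K_c\le d_T$. □

### A.6 Proof of Theorem 2

For part (ii), apply lemma 6 with $\ell_u=|u|-1$, $d_*=d_T$ and $B=\log n$. By lemma 2(b), each function in question is $(\ell,\log n)$–thick for large $n$.

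For part (i), write $w=d_T$ and use the variables $y_1,\dots,y_w$ of appendix A.4 at a node attaining (3). Consider chains
$$a=G_1,\qquad G_i=m_i(y_i,G_{i+1})\ \ (i<w),\qquad G_w=m_w(y_w),$$
which have the form (11). Let $t_i$ be the value of $G_i$ at $x_0$. Call a chain *flat* if it has the following three properties.

- Each $m_i$ is smooth, with bounded derivatives of every positive order.
- $\inf\partial_ym_i>0$ for all $i$, and $\partial_tm_i\ge0$ for $i<w$.
- For $i<w$ and some $\zeta>0$, $\partial_tm_i(y,t)=0$ whenever $|t-t_{i+1}|\le\zeta$.

Start with the flat chain in which every $m_i$ is a small positive multiple of $y$, so that $\|a\|_r\le L/2$. Stage $l=1,2,\dots$ produces a new flat chain in three steps. It changes each $m_i$ in the uniform norm, and $a$ in the Hölder norm, by less than any prescribed tolerance.

*Step 1: narrowing the flat interval.* Choose $\zeta\le1/l$ as in the third property. Let $S$ be smooth and bounded with bounded derivatives, zero on $[-\zeta,\zeta]$, and with $S'>0$ elsewhere. Add a small positive multiple of $S(t-t_{i+1})$ to $m_i$ for each $i<w$. The $t_i$ do not change. From here on, $m_i$, $G_i$ and $a$ refer to this chain.

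*Step 2: two continuations.* Since $m_i(0,t)=t_i$ for $|t-t_{i+1}|\le\zeta$, there is a $\gamma>0$ such that
$$|m_i(0,t)-t_i|\le\zeta/2\quad\text{for }0\le t-t_{i+1}\le\zeta+2\gamma.\tag{15}$$
Take smooth functions $\varphi,\Phi,\chi$ with values in $[0,1]$, as follows.

- $\varphi$ is supported in $[-1,1]$, and $\varphi(0)=1$.
- $\Phi$ is nondecreasing, zero below $1/3$ and one above $2/3$.
- $\chi$ is one below $\zeta+\gamma$ and zero above $\zeta+2\gamma$.

For $\omega\in\{0,1\}$, add $D_w(y)=\omega\kappa h\varphi(y/h)$ to $m_w$. For $i<w$, add to $m_i$ the term
$$D_i(y,t)=s_i\,\varphi(y/h)\,\Phi\Big(\frac{t-t_{i+1}}{\kappa h}\Big)\chi(t-t_{i+1}),$$
where $s_1=\kappa'h^r$ and $s_i=\kappa h$ for $i>1$. I choose $\kappa$, then $\kappa'$, then $h$ sufficiently small. Denote the new functions by $G_i^\omega$ and $a^\omega$.

The $y$–derivatives of the added terms are $O(\kappa+\kappa')$. Their $t$–derivatives are nonnegative except where $\zeta+\gamma\le t-t_{i+1}\le\zeta+2\gamma$. There they are $O(h)$, while $\partial_tm_i$ is bounded away from zero by step 1. The constants can hence be chosen so that every first partial derivative of every $m_i$ keeps at least the fraction $1-2^{-l}$ of its value, at every point.

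I next show, by downward induction, that wherever $G_i^\omega\ne G_i$, both lie within $\zeta$ of $t_i$. For $i=w$ this holds because $|y_w|\le h$ at such points. If it holds for $i+1$, flatness gives $m_i(y_i,G_{i+1}^\omega)=G_i$, so that
$$G_i^\omega=G_i+D_i(y_i,G_{i+1}^\omega).\tag{16}$$
Where the last term is nonzero, $|y_i|\le h$ and $0\le G_{i+1}^\omega-t_{i+1}\le\zeta+2\gamma$. By (15), both $G_i$ and $G_i^\omega$ are then within $\zeta/2+O(h)$ of $t_i$. This completes the induction.

By (16), the derivatives of order $j\ge1$ of $G_i^\omega$ are $O(h^{1-j})$ for $i\ge2$, with constants free of $h$ and $\kappa'$. The derivatives of order $j\ge0$ of $a^\omega-a$ are therefore $O(\kappa'h^{r-j})$. Hence $\|a^\omega-a\|_r=O(\kappa')$, which is within the tolerance for small $\kappa'$.

At $x_0$ one has $G_i^\omega=t_i+\omega\kappa h$ for $i\ge2$. Because $\Phi$ is constant near zero and near one, both new chains are flat. Moreover,
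$$a^1(x_0)-a^0(x_0)=\kappa'h^r,\qquad|a^1-a^0|\le\kappa'h^r .$$
By (16), $a^1$ and $a^0$ can differ only where $|y_i|\le h$ for all $i$.

*Step 3: choosing one.* Put $h=n^{-1/(2r+w)}$. The divergence between the two continuations is at most $C\kappa'^2$, which is below $2/9$ for small $\kappa'$. Choose $n=n_l>n_{l-1}$ so large that $h$ meets the preceding requirements and $c_n\le\kappa'/4$. For one value of $\omega$,
$$P_{a^\omega}\big(|\hat a_n(x_0)-a^\omega(x_0)|\ge\kappa'h^r/2\big)\ge1/3 .$$
Keep that chain. Make all later tolerances so small that together they move $a(x_0)$ by at most $\kappa'h^r/4$, and move the law of $n_l$ observations by at most $1/12$ in total variation. Require also that all tolerances sum to at most $L/2$.

*The limit.* The $m_i$ converge uniformly to continuous functions. Their composition is the limit $a$ of the regression functions, and $\|a\|_r\le L$. At each $n_l$, the probability in the theorem is at least $1/3-1/12=1/4$.

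It remains to check strict monotonicity. Since $\prod_l(1-2^{-l})>0$, any increment of $m_i$ which is positive at some stage is positive in the limit. Increments in $y$ are positive from the start. An increment from $t$ to $t'>t$ is positive after step 1 of any stage with $2/l<t'-t$. □

### A.7 Proof of Theorem 3

The lower bound is lemma 7. In case (i), $\rho_n(\lambda)=(\log n/n)^{r/(2r+d_T)}$, and theorem 1 supplies the upper bound.

In case (ii), let $k$ be the number of children of the root and $K$ the largest number of children of a group. Put
$$h=\max\Big\{(\log n/n)^{1/(2+k)},\ \big(\log n/(n\lambda^2)\big)^{1/(2+K)}\Big\}.$$
For the trees in question, some group with $K$ children attains (3). Hence $\rho_n(\lambda)\ge\min\{h,(\log n/n)^{1/(2+d_T)}\}$. In view of theorem 1, it suffices to attain risk $Ch$. I may assume $h\le\eta/4$, since otherwise the zero estimator does so.

By lemma 1, each point of a group $u$ is $a$–equivalent to a point $s\mathbf 1$ on the diagonal. For $s\ge s'$ and all $y$,
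$$\lambda(s-s')\le a(s\mathbf 1,y)-a(s'\mathbf 1,y)\le C(s-s').$$
Consequently, for $t\ge0$,
$$\bar g^u(z)\le\bar g^u(z')+t\ \Longrightarrow\ a(z,\cdot)\le a(z',\cdot)+Ct/\lambda.\tag{17}$$

I work upward from the leaves, with a fresh subsample for each internal node. For each node $u$ of depth $j\ge1$, I construct a function $\hat g^u$ on $I_{d-j}^u$ such that, with probability at least $1-C/n$,
$$\hat g^u(z)\le\hat g^u(z')\ \Longrightarrow\ a(z,\cdot)\le a(z',\cdot)+Ch.\tag{18}$$
For a leaf, take $\hat g^u(z)=z$.

Suppose that (18) holds for the children of a node $v$ of depth $j$, and let $z\in I_{d-j}^v$. For a child $c$, consider the segments of lemma 2(a) around $z^c$, with $\xi=0$ if $c$ is a leaf. Move up each segment from its lower end, in equal steps of at most $h$. Stop at the first point where $\hat g^c\ge\hat g^c(z^c)$, or at the upper end if there is none. Call this point $P(\xi)$.

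Then $a(P(\xi),\cdot)\ge a(z^c,\cdot)-Ch$, either by (18) or because the upper end dominates $z^c$. Also $a(P(\xi),\cdot)\le a(z^c,\cdot)+Ch$, either by (18) at the preceding point and Lipschitz continuity, or because $P(\xi)$ is the lower end.

Let $R(z)$ be the product over the children of the sets $\{P(\xi)+t\mathbf 1:0\le t\le h\}$, with $\xi$ ranging over its domain. The volume of $R(z)$ is a positive constant times $h^{k_v}$. Changing one child at a time gives
$$|a(w,\cdot)-a(z,\cdot)|\le Ch\quad\text{for all }w\in R(z).\tag{19}$$

For $z$ in an $h$–grid, let $\hat g^v(z)$ be the sample average in (6), with $W$ the uniform density on $\{x:x^v\in R(z)\}$. Elsewhere use the value at the nearest grid point. By (6) and a union bound, with probability at least $1-C/n$, the sampling errors are all at most $C\lambda h$ if $v$ is a group, and at most $Ch$ if $v$ is the root.

Let $v$ be a group, and let $z,z'$ be grid points with $\hat g^v(z)\le\hat g^v(z')$. The mean of $\bar g^v$ over $R(z)$ exceeds its mean over $R(z')$ by at most $C\lambda h$. So there are $w\in R(z)$ and $w'\in R(z')$ with $\bar g^v(w)\le\bar g^v(w')+C\lambda h$. Now (17) and (19) give (18) on the grid, and Lipschitz continuity extends it to all points.

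At the root, (19) gives $\sup_J|\hat g^{\rm root}-a|\le Ch$. Truncating the estimator to $[-L,L]$ limits the contribution of the exceptional event to $C/n$. □

### A.8 Proof of Theorem 4

For the upper bound, use lemmas 2(c) and 6 with $\ell_u=1$ for every group. At the root, the sum in (9) is $d-D$ and $q_c\le1$. At a group, the sum is $d-D+1$ and $q_c=0$. Thus $d_*=d-D+1$ satisfies (9). Since $d_*\ge d_T$, assumption B gives the condition on $f$ in lemma 6.

For the lower bound, use (12) with $v$ the first group, $x_0=0$, $H=h$ and $\epsilon=0$. For each other group $j$, replace its block sum by $h\tanh(|x^{j2}|^2/h^2)$, where $x^{j2}$ holds all regressors of the group except the first. Every derivative of $\xi\mapsto\tanh|\xi|^2$ is bounded, so the smoothness and separation arguments of lemma 7 are unchanged. The functions belong to $\mathcal A_1$.

The factor $\beta$ for group $j$ now vanishes unless $|x^{j2}|\le h$. Hence $a_\theta-a_*$ is bounded by $Ch^r$ and supported on a set of volume at most
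$$Ch^{d_0+d_1+\sum_{j\ge2}(d_j-1)}=Ch^{d-D+1}.$$
Take $h$ to be a small multiple of $(\log n/n)^{1/(2r+d-D+1)}$ and conclude as in lemma 7. □
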